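# Attainable Linear Rates for the Broyden and BFGS Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns secant methods $x_{k+1}=x_k-B_k^{-1}F(x_k)$ whose secant equations describe a matrix $B_*$ other than $F'(x_*)$, both matrices being nonsingular. The theory of Dennis and Walker compares such a method with the stationary iteration that uses $B_*$, and requires $M=I-B_*^{-1}F'(x_*)$ to have spectral radius less than one. We ask which eigenvalues of $M$ can be the rate of convergence on a set of initial pairs $(x_0,B_0)$ of positive measure.

For Broyden's update, and for BFGS with $F'(x_*)$ symmetric and $B_*$ symmetric positive definite, we give an explicit condition under which a simple real eigenvalue $\lambda$, $0<|\lambda|<1$, is the rate on an open set. Apart from one borderline equality, the condition is also necessary when no other eigenvalue has modulus $|\lambda|$ and the data are quotients of entire functions. The eigenvalue need not be dominant. In particular, both methods can converge with ratio $1/2$ on an open set while the spectral radius of $M$ is arbitrarily large.

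## 1. Introduction.

This paper arises from a question about the report of Dennis and Walker [5]. They show that a quasi-Newton method which imitates a convergent stationary iteration does asymptotically as well as that iteration. We ask whether the imitation can do better than its model, and whether it can converge when the model is unstable.

We consider the iteration

$$x_{k+1}=x_k+s_k,\qquad B_ks_k=-F(x_k),\qquad B_{k+1}s_k=y_k, \tag{1.1}$$

where $F$ maps an open convex set $\Omega\subset R^n$ into $R^n$, $n\ge2$, $F(x_*)=0$, and $y_k=y(x_k,x_{k+1})$. The matrices $A=F'(x_*)$ and $B_*$ are nonsingular. For some $\gamma\ge0$ and $p\in(0,1]$, and all $x,x_+$ near $x_*$, we assume

$$|F'(x)-A|\le\gamma|x-x_*|^p,\qquad |y(x,x_+)-B_*(x_+-x)|\le\gamma\sigma^p|x_+-x|. \tag{1.2}$$

Here $|\cdot|$ is the Euclidean norm and $\sigma=\max\{|x-x_*|,|x_+-x_*|\}$. The case $B_*\ne A$ occurs when $y_k$ is the product of $s_k$ with a substitute for the Jacobian, such as a Gauss-Newton matrix or a Hessian formed from part of the data (compare [2]).

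Our main subjects are Broyden's update and the BFGS update,

$$B_+=B+\frac{(y-Bs)s^T}{s^Ts},\qquad\qquad B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}.$$

Whenever BFGS is discussed, $A$ is symmetric and $B_*,B_0$ are symmetric positive definite. Open sets and null sets of initial pairs refer to $R^n\times\mathcal B$, where $\mathcal B$ is the space of all $n\times n$ matrices for Broyden's method and of symmetric matrices for BFGS.

A run *exists* if, for every $k$, we have $x_k\in\Omega$, $B_k$ is nonsingular, $s_k\ne0$, and (for BFGS) $y_k^Ts_k>0$. It *converges with ratio* $\lambda\in(-1,1)$ if

$$x_{k+1}-x_*=\lambda(x_k-x_*)+o(|x_k-x_*|).$$

Its q-factor is then $|\lambda|$ in every norm.

Put $M=I-B_*^{-1}A$. By extending the bounded deterioration principle of [1], Dennis and Walker [5], [6] obtain local convergence when $\rho(M)<1$ and $B_0$ is near $B_*$, with q-factor at most the norm of $M$. Inaccurate secant conditions are studied further in [7], and Martínez [12] establishes this "ideal" rate for a much larger class of methods. These results bound the rate from above, and give no convergence when $\rho(M)>1$.

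For the linear stationary iteration, almost every starting point has rate $\rho(M)$. We show that secant methods obey a different rule. Let $\lambda$ be a real, algebraically simple eigenvalue of $M$ with $0<|\lambda|<1$. Let $N$ be the restriction of $M$ to the invariant subspace belonging to the other eigenvalues $\nu_1,\dots,\nu_{n-1}$, and define

$$T=\frac{(1+\lambda)^2}{4\lambda}(I-N)^{-1}(\lambda I-N),\qquad 
\Delta(\lambda)=\det T=\prod_{j=1}^{n-1}\frac{(1+\lambda)^2(\lambda-\nu_j)}{4\lambda(1-\nu_j)}. \tag{1.3}$$

We call $\lambda$ *admissible*

* *for Broyden's method* if $0<\Delta(\lambda)<1$ and $T$ is not a negative multiple of the identity;
* *for BFGS* if $\Delta(\lambda)<1$, $A$ is positive definite, and $\lambda$ is either the largest positive or the most negative eigenvalue of $M$.

The restriction on $T$ in the first case is superfluous if the eigenvalues of $M$ are distinct.

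In section 2 we prove that every admissible eigenvalue is the ratio of convergence on an open set of initial pairs. In section 3 we prove a converse for data that are quotients of entire functions: if $\lambda$ is not admissible, $\Delta(\lambda)\ne1$, and no other eigenvalue has modulus $|\lambda|$, then the rate $|\lambda|$ occurs only on a null set. For such data and a generic real spectrum, this decides whether the method converges to $x_*$ from a set of positive measure. We do not settle the case $\Delta(\lambda)=1$, treat rates belonging to nonreal eigenvalues, or estimate the size of the open sets.

The last two sections are applications. Section 4 shows that BFGS started from a multiple of $B_*$ can act as Polyak's heavy-ball method [14]. Section 5 gives a least squares problem on which Gauss-Newton is arbitrarily unstable while its secant imitations converge.

The mechanism is that the secant equation turns the error $B_k-B_*$ into a feedback on the difference of two successive step directions. This is the form of Pyragas's delayed feedback control [15], and the requirement $\Delta>0$ is an analogue of Ushio's odd number limitation [17]. For $\lambda>0$ it says that an even number of eigenvalues lie in $(\lambda,1)$. Linear convergence of Broyden's method along a distinguished direction is also known at singular roots [4], [11], where its cause is the singularity of $A$.

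## 2. Convergence results.

We normalize the problem so that $x_*=0$ and $B_*=I$. For Broyden's method, multiply $F$, $y_k$ and $B_k$ on the left by $B_*^{-1}$. For BFGS, replace $x,F,y,B$ by $B_*^{1/2}x$, $B_*^{-1/2}F$, $B_*^{-1/2}y$, $B_*^{-1/2}BB_*^{-1/2}$, which makes $M$ symmetric. These changes preserve the updates, the similarity class of $M$, open sets and null sets. Now $A=I-M$.

Fix a simple real eigenvalue $\lambda$ with $0<|\lambda|<1$. Choose right and left eigenvectors $v,\ell$ with $|v|=1$ and $\ell^Tv=1$, and set

$$\Pi=I-v\ell^T,\qquad W=\operatorname{range}\Pi,\qquad N=M|_W,\qquad m=n-1.$$

For BFGS, $\ell=v$. If $\ell^Tx\neq0$, describe a step from $(x,B)$ by

$$x=a(v+t),\quad t\in W,\qquad s=-a[(1-\lambda)v+w],\qquad E=B-I,\qquad q=(1-\lambda)Ev.$$

Put $f=(F(x)-Ax)/a$ and $h=(s-y)/a$. By (1.2), both are $O(|a|^p)$ while $t$ and $w$ are bounded. Substitution in (1.1) gives

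$$q+Bw=(I-N)t+f, \tag{2.1}$$

$$a_+=(\lambda-\ell^Tw)a,\qquad t_+=\frac{t-\Pi w}{\lambda-\ell^Tw},\qquad q_+=-E_+w+h, \tag{2.2}$$

$$y-Bs=a(q+Ew-h). \tag{2.3}$$

We linearize these equations about a matrix $\hat B$ which need agree with $B_*$ only on $v$. Thus let $\hat Bv=v$, and put $\hat E=\hat B-I$ and $X=\Pi\hat E|_W$. Define

$$P(z)=z(zI-N)+(z-1)(z-\lambda)X. \tag{2.4}$$

At $a=0$ and to first order in $(t,w)$, the pairs $(t,q)$ and $(t_+,q_+)$ are respectively

$$L_1(t,w)=\big(t,\ (I-N)t-\hat Bw\big),\qquad L_0(t,w)=\big(\lambda^{-1}(t-\Pi w),\ -\hat Ew\big).$$

The maps $L_1$, $\hat B$ and $I+X$ are either all singular or all nonsingular.

**Lemma 2.1.** *One has $\det(\zeta L_1-L_0)=\pm\lambda^{-2m}\zeta\det P(\lambda\zeta)$.*

**Proof:** Write $w=\alpha v+u$ with $u\in W$, and split the second component of the image in the same way. The variable $\alpha$ occurs only in the coefficient of $v$, where it is multiplied by $-\zeta$. The remaining block, acting on $(t,u)$, is

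$$\begin{pmatrix}(\zeta-\lambda^{-1})I&\lambda^{-1}I\\ \zeta(I-N)&-\zeta I-(\zeta-1)X\end{pmatrix}.$$

Its upper blocks are scalar. With $z=\lambda\zeta$, its determinant is therefore

$$\pm\lambda^{-2m}\det\big[(z-1)(zI+(z-\lambda)X)+z(I-N)\big]=\pm\lambda^{-2m}\det P(z).\qquad\blacksquare$$

The next theorem applies to any update which satisfies

$$B_+s=y,\qquad |B_+-B|\le c\,\frac{|y-Bs|}{|s|} \tag{2.5}$$

whenever $B$ is near $\hat B$ and $|y-s|/|s|$ is small. Broyden's update does so with $c=1$. BFGS does so when $\hat B$ is positive definite, since for $|s|=1$ the map $u\mapsto uu^T/u^Ts$ is uniformly Lipschitz on bounded sets where $u^Ts$ has a positive lower bound.

**Theorem 2.2.** *Assume (1.2) and (2.5). Let $\hat B$ be nonsingular with $\hat Bv=v$, and suppose all zeros of $\det P$ lie in $|z|<|\lambda|$. Then there is an $\epsilon>0$ such that, if*

$$0<|a_0|<\epsilon,\qquad |t_0|<\epsilon,\qquad |B_0-\hat B|<\epsilon,$$

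*the run exists and converges with ratio $\lambda$.*

**Proof:** By Lemma 2.1, $L=L_0L_1^{-1}$ has spectral radius less than one. Choose a norm on $W\times R^n$ and numbers $\theta,r$ with $\|L\|<\theta<1$ and $|\lambda|<r<1$. Write $\eta_k=(t_k,q_k)$.

Suppose that $a_k\neq0$, $\|\eta_k\|+|a_k|^p\le\delta$ and $|B_k-\hat B|\le\delta$, where $\delta$ is small. Then the step is defined, and (2.1), (2.3), (2.5) give

$$|w_k|+|B_{k+1}-B_k|\le C(\|\eta_k\|+|a_k|^p).$$

Equations (2.1) and (2.2) then give $\eta_{k+1}=L\eta_k+O(\delta\|\eta_k\|+|a_k|^p)$. After fixing $\delta$ small enough, we have

$$0<|a_{k+1}|\le r|a_k|,\qquad \|\eta_{k+1}\|\le\theta\|\eta_k\|+C|a_k|^p.$$

Take $\theta'\in(\max\{\theta,r^p\},1)$ and $C'\ge1$ with $C+C'r^p\le\theta'C'$. Then $V_k=\|\eta_k\|+C'|a_k|^p$ satisfies

$$V_{k+1}\le\theta'V_k,\qquad |B_{k+1}-B_k|\le CV_k.$$

Choose $\epsilon$ so that $V_0\le\delta$ and $|B_0-\hat B|+CV_0/(1-\theta')\le\delta$. By induction our suppositions hold for every $k$. Thus $a_k,t_k,w_k\to0$, and

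$$x_{k+1}-\lambda x_k=a_k[(1-\lambda)t_k-w_k]=o(|x_k|).\qquad\blacksquare \tag{2.6}$$

It remains to find $\hat B$. We use the following theorem of Sourour [16]: a real invertible $m\times m$ matrix that is not a multiple of $I$ is a product of two real matrices with any prescribed real eigenvalues, provided the product of the $2m$ prescribed numbers is its determinant.

**Theorem 2.3.** *Assume (1.2). If $\lambda$ is admissible for Broyden's method or for BFGS, then that method converges with ratio $\lambda$ from a nonempty open set of initial pairs. This set includes pairs with $x_0$ arbitrarily near $x_*$.*

**Proof:** Set

$$R=I-N,\qquad K=\frac{(1+\lambda)^2}{4\lambda}(\lambda I-N),\qquad g=\Delta(\lambda)^{-1/(2m)}>1,$$

so that $T^{-1}=K^{-1}R$ has determinant $g^{2m}$. For a real operator $Y$ on $W$ whose eigenvalues all equal $g$, let

$$\Lambda_Y(z)=\frac{z-\lambda}{1-\lambda}\,Y+\frac{2\lambda(1-z)}{1-\lambda^2}\,I.$$

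Then $\Lambda_Y(1)=Y$ and $\Lambda_Y(\lambda)=\frac{2\lambda}{1+\lambda}I$. Since $g(1+\lambda)-2\lambda>0$, the polynomial $\det\Lambda_Y$ has degree $m$, and its only zero is

$$z_0=\lambda\,\frac{g(1+\lambda)-2}{g(1+\lambda)-2\lambda}.$$

In this fraction the denominator exceeds the numerator, and their sum is $2(g-1)(1+\lambda)>0$. Hence $|z_0|<|\lambda|$.

For Broyden's method, write $T^{-1}=Y_1Y_2$ with all eigenvalues of both factors equal to $g$. Sourour's theorem provides the factors unless $T$ is scalar. In that case $T$ is positive by admissibility, and we take $Y_1=Y_2=gI$. Put

$$Q(z)=K\Lambda_{Y_1}(z)\Lambda_{Y_2}(z).$$

For BFGS, admissibility makes $R$ and $K$ positive definite. We claim that $H=K^{-1/2}RK^{-1/2}$ equals $Y^TY$ for a real $Y$ whose eigenvalues all equal $g$. (This is a real form of a special case of Horn's theorem [9].) Since $\det H=g^{2m}$, some unit vector $u$ has $u^THu=g^2$. In an orthonormal basis beginning with $u$, the Schur complement of this entry is positive definite with determinant $g^{2(m-1)}$. By induction there is an orthonormal basis in which the Cholesky factor of $H$ has every diagonal entry equal to $g$, which proves the claim. Put

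$$Q(z)=K^{1/2}\Lambda_Y(z)^T\Lambda_Y(z)K^{1/2}.$$

In both cases $Q$ is quadratic, $Q(1)=I-N$, and $Q(\lambda)=\lambda(\lambda I-N)$. Thus $Q(z)-z(zI-N)$ vanishes at $1$ and $\lambda$, and so equals $(z-1)(z-\lambda)X$ for some $X$. The leading coefficient $I+X$ of $Q$ is nonsingular, and in the second case it is symmetric positive definite. The matrix $\hat B=I+X\Pi$ has $P=Q$, so Theorem 2.2 applies. $\blacksquare$

For $\hat B=B_*$, the zeros of $\det P$ are $0$ and the $\nu_j$. Hence, if some $|\nu_j|>|\lambda|$, the matrix $\hat B$ cannot be taken arbitrarily near $B_*$. Convergence then depends on a part of the initial error in $B_0$ which the updates never remove.

## 3. Excluded rates.

In this section the update is Broyden's or BFGS, and we keep the normalization of section 2. We make the following assumption on the data.

**(H)** *$y(x,x_+)=G(x,x_+)(x_+-x)$ with $G(x_*,x_*)=B_*$. The entries of $F$ and $G$ are quotients of entire functions that are real at real points, and the denominators do not vanish on $\Omega$ and $\Omega\times\Omega$ respectively.*

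This includes polynomial, rational, exponential and logistic models. It implies (1.2) with $p=1$.

We shall show that a run with rate $|\lambda|$ has a limit matrix $\hat B$, and that for almost every such run this matrix satisfies the hypothesis of the following lemma.

**Lemma 3.1.** *Suppose $I+X$ is nonsingular and all zeros of $\det P$ lie in $|z|\le|\lambda|$. Then $0<\Delta(\lambda)\le1$, and $T$ is not a negative multiple of $I$. If also $N$ and $X$ are symmetric and $I+X$ is positive definite, then $I-N$ and $\lambda(\lambda I-N)$ are positive definite.*

**Proof:** Whatever $X$ is,

$$T=\Big(\frac{1+\lambda}{2\lambda}\Big)^2P(1)^{-1}P(\lambda).$$

If $z_1,\dots,z_{2m}$ are the zeros of $\det P$, it follows that

$$\Delta(\lambda)=\prod_{i=1}^{2m}\phi(z_i),\qquad \phi(z)=\frac{(1+\lambda)(\lambda-z)}{2\lambda(1-z)}.$$

The real Möbius map $\phi$ sends $\lambda$ to $0$ and $-\lambda$ to $1$, and its pole lies outside $|z|\le|\lambda|$. It therefore maps this disc onto the closed disc with diameter $[0,1]$. Each real zero and each conjugate pair contributes a factor in $[0,1]$. Also $\Delta(\lambda)\neq0$, because $\lambda$ is simple.

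If $T=\tau I$, then $N=\nu I$ for some $\nu$. For an eigenvalue $\mu$ of $X$, the scalar quadratic $z(z-\nu)+\mu(z-1)(z-\lambda)$ divides $\det P$. The same calculation expresses $\tau$ as a product of two nonzero numbers $\phi(z_i)$. Both have positive real part, so $\tau$ is not negative.

In the symmetric case, $P(z)$ is nonsingular on the two real rays $|z|>|\lambda|$ and positive definite for large $|z|$. It is therefore positive definite on both rays. One ray contains $1$, and $\lambda$ is an endpoint of a ray. Since $P(\lambda)$ is nonsingular, both $P(1)$ and $P(\lambda)$ are positive definite. $\blacksquare$

For a run that exists and converges to $0$, put $\epsilon_k=|E_ks_k|/|s_k|$ and $\sigma_k=\max\{|x_k|,|x_{k+1}|\}$. We have

$$x_{k+1}=Mx_k+e_k,\qquad e_k=-E_ks_k-(F(x_k)-Ax_k).$$

If $\epsilon_k\le1/2$, then $|s_k|\le2|F(x_k)|$. For large $k$ of this kind,

$$|e_k|\le C(\epsilon_k+|x_k|)\,|x_k|. \tag{3.1}$$

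**Lemma 3.2.** *Let a run exist and converge to $0$. Suppose either that $\sum|x_k|<\infty$ or that $M$ has no eigenvalue of modulus one. Then $\sum|x_k|$ and $\sum\epsilon_k^2$ are finite and $\{B_k\}$ is bounded. For BFGS, $\{B_k^{-1}\}$ is also bounded.*

**Proof:** We first obtain a function $\Psi\ge0$ such that, for large $k$,

$$\Psi(B_{k+1})\le\Psi(B_k)-D_k+C_0\sigma_k,\qquad D_k\ge c_0\min\{\epsilon_k^2,1\}, \tag{3.2}$$

with constants $C_0,c_0>0$. For Broyden's update, the two terms in

$$E_+=E\Big(I-\frac{ss^T}{s^Ts}\Big)+\frac{(y-s)s^T}{s^Ts}$$

are orthogonal in the Frobenius inner product. We may thus take $\Psi(B)=\|B-I\|_F^2$ and $D_k=\epsilon_k^2$.

For BFGS we use the function $\Psi(B)=\operatorname{tr}B-\log\det B$ of Byrd and Nocedal [3]. With $b=s^TBs/|s|^2$ and $\omega=|Bs-bs|/|s|$, the identity $\det B_+=(y^Ts/s^TBs)\det B$ gives

$$\Psi(B_+)-\Psi(B)=-\Big[b-1-\log b+\frac{\omega^2}{b}\Big]+\Big[\frac{|y|^2}{y^Ts}-1-\log\frac{y^Ts}{|s|^2}\Big].$$

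The second bracket is $O(\sigma_k)$, and we take the first to be $D_k$. Since $\epsilon_k^2=(b-1)^2+\omega^2$, its lower bound follows by considering separately $b\in[1/2,2]$ and $b\notin[1/2,2]$.

If $\sum|x_k|<\infty$, then (3.2) bounds both $\sum D_k$ and $\Psi(B_k)$, which gives all the assertions.

Suppose instead that $M$ has no eigenvalue of modulus one. Split $x=x^s+x^u$ into stable and unstable components, with norms in which $M$ and $M^{-1}$ respectively are contractions. A suitable multiple $V(x)$ of $\|x^s\|-\|x^u\|$ is Lipschitz and satisfies $V(Mx)\le V(x)-2|x|$. By (3.1), there is an $\epsilon>0$ such that

$$V(x_{k+1})-V(x_k)+|x_k|\le0$$

whenever $k$ is large and $\epsilon_k\le\epsilon$. At the other indices $D_k$ is bounded away from zero, while the left side tends to zero. Hence, for all large $k$,

$$|x_k|\le V(x_k)-V(x_{k+1})+\frac{D_k}{4C_0}.$$

By (3.2), partial sums satisfy $\sum D_k\le C+2C_0\sum|x_k|$. Summing the last display therefore gives $\sum|x_k|\le C'+\frac12\sum|x_k|$ for all partial sums. Thus $\sum|x_k|<\infty$. $\blacksquare$

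Under the hypotheses of this lemma, $|e_k|/|x_k|$ is square summable. In particular the following classical result of Poincaré-Perron type applies (see [13]). We include its short proof.

**Lemma 3.3.** *If $x_k\ne0$ and $x_{k+1}=Mx_k+o(|x_k|)$, then $\lim|x_k|^{1/k}$ exists and is the modulus of an eigenvalue of $M$. The spectral components of $x_k$ belonging to eigenvalues of other moduli are $o(|x_k|)$.*

**Proof:** Let $r>0$ differ from all the moduli. Split $x=x^-+x^+$ according to the eigenvalues inside and outside $|z|=r$. Choose norms with $\|Mx^-\|\le r_1\|x^-\|$ and $\|Mx^+\|\ge r_2\|x^+\|$, where $r_1<r<r_2$.

If $x_k^+=o(|x_k|)$, then $\limsup|x_k|^{1/k}\le r_1$. Otherwise $u_k=\|x_k^-\|/\|x_k^+\|$ is at most some $C>0$ infinitely often. When $u_k\le C$, we have $u_{k+1}\le(r_1/r_2)u_k+o(1)$. Thus the bound eventually persists, $u_k\to0$, and $\liminf|x_k|^{1/k}\ge r_2$. Applying this alternative to every such $r$ proves the lemma. $\blacksquare$

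**Lemma 3.4.** *Suppose that no other eigenvalue has modulus $|\lambda|$, and that a run exists with $\limsup|x_k|^{1/k}=|\lambda|$. Then $a_k\neq0$ for large $k$, $(a_k,t_k,w_k,q_k)\to0$, and $B_k$ converges to a matrix $\hat B$ with $\hat Bv=v$. For BFGS, $\hat B$ is positive definite.*

**Proof:** Lemmas 3.2 and 3.3 show that eventually $a_k\neq0$, that $t_k\to0$, and that $e_k/a_k$ is square summable. Comparing the two expressions for $x_{k+1}$ gives

$$w_k=(I-N)t_k-e_k/a_k,\qquad t_{k+1}=\lambda^{-1}Nt_k+O(|e_k/a_k|).$$

The operator $\lambda^{-1}N$ has no eigenvalue of modulus one. Solve the second recurrence forward on its stable subspace and, using boundedness of $t_k$, backward on its unstable subspace. Apart from a geometrically decreasing term, $|t_k|$ is then bounded by the convolution of a square summable sequence with a summable one. Hence $t_k$ and $w_k$ are square summable. By (2.1), $q_k\to0$, so $B_kv\to v$.

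Now fix $u\perp v$. Then $u^Ts_k/|s_k|=O(|w_k|)$. For Broyden's update,

$$|(B_{k+1}-B_k)u|=O\big((\epsilon_k+\sigma_k)|w_k|\big).$$

For BFGS,

$$|u^T(B_{k+1}-B_k)u|=O\big((\epsilon_k+\sigma_k+|w_k|)^2\big).$$

Both bounds are summable. It follows that $B_k$ converges, by polarization in the second case. For BFGS, the bound on $B_k^{-1}$ makes the limit positive definite. $\blacksquare$

The familiar proof that an iteration avoids unstable fixed points pulls back a center-stable manifold by a nonsingular map; see [10]. It is not available here. For constant $G$, the map $\Theta:(x,B)\mapsto(x_+,B_+)$ takes all its values in the hypersurface $\det(B-I)=0$. Moreover, the limit of the Broyden matrices may be singular. We meet the first difficulty by comparing ranks and the second by writing the iteration implicitly.

**Lemma 3.5.** *There is an integer $j\ge1$ such that, for almost every initial pair $\pi$ whose run exists and for all $k\ge0$,*

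$$\operatorname{range}D\Theta^{k+j}(\pi)=\operatorname{range}D\Theta^j(\Theta^k(\pi)).$$

**Proof:** By (H), the formulas for $\Theta$ extend to complex pairs, with transposes left unconjugated. Let $\mathcal D_k$ be the set of complex pairs for which no denominator, including $\det B$, vanishes in the first $k$ steps. We may assume that some run exists, so every $\mathcal D_k$ is nonempty. It is obtained by successively removing zero sets of nonzero holomorphic functions, and is therefore open and connected.

Let $\varrho_k$ be the maximum rank of $D\Theta^k$ on $\mathcal D_k$. The real zeros of a nonzero holomorphic function on $\mathcal D_k$ form a null set. Applying this to a minor shows that the rank is $\varrho_k$ at almost every real point of $\mathcal D_k$.

By the chain rule $\varrho_k$ is nonincreasing, so it is constant from some $j$ on. The left side of the asserted equality is contained in the right side. Almost everywhere the left side has dimension $\varrho_{k+j}=\varrho_j$, and the right side has dimension at most $\varrho_j$. $\blacksquare$

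**Theorem 3.6.** *Assume (H). Let $\lambda$ be a simple real eigenvalue of $M$ with $0<|\lambda|<1$, and suppose no other eigenvalue has the same modulus. If $\lambda$ is not admissible for the method and $\Delta(\lambda)\ne1$, then the initial pairs whose runs exist and satisfy*

$$\limsup_{k\to\infty}|x_k-x_*|^{1/k}=|\lambda|$$

*form a null set.*

**Proof:** By Lemmas 3.4 and 3.1, each such run has a limit $\hat B$ which is singular, or for which $\det P$ has a zero with $|z|>|\lambda|$. Fix one such $\hat B$.

*Step 1: the implicit iteration.* Write

$$B=I+S(q)+Z,\qquad S(q)=\frac{qv^T+vq^T-(v^Tq)vv^T}{1-\lambda}.$$

Then $Z\in\mathcal B$ and $Zv=0$, and $(a,t,q,Z)$ are coordinates for the pairs $(x,B)$ with $a\neq0$. Let

$$\xi=(a,t,w,Z),\qquad \hat\xi=(0,0,0,\hat E).$$

The function $f(a,t)$ extends smoothly to $a=0$, where it vanishes. Equation (2.1) is linear in $q$ and, for small $w$, determines $q$ uniquely and smoothly from $\xi$. Near $\hat\xi$ define

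$$\Gamma_1(\xi)=(a,t,q,Z),\qquad \Gamma_0(\xi)=(a_+,t_+,q_+,Z_+).$$

The update is unchanged when $s$ and $y$ are divided by $-a$. They then become $(1-\lambda)v+w$ and $G(x,x_+)[(1-\lambda)v+w]$. Hence $\Gamma_0$ is smooth near $\hat\xi$, even if $\hat B$ is singular. Along a run near $\hat\xi$,

$$\Gamma_1(\xi_{k+1})=\Gamma_0(\xi_k). \tag{3.3}$$

Both maps fix the points $(0,0,0,Z)$. With the variables grouped as $a$, $(t,w)$, $Z$, the derivatives $\mathcal L_i=D\Gamma_i(\hat\xi)$ are therefore block lower triangular. By (2.1) and (2.2), their diagonal blocks are $(1,L_1,I)$ for $i=1$ and $(\lambda,L_0,I)$ for $i=0$.

Since $P(1)$ is nonsingular, Lemma 2.1 shows that $\det(\zeta\mathcal L_1-\mathcal L_0)$ is not identically zero. By the choice of $\hat B$, this pencil has an eigenvalue that is infinite or of modulus greater than one.

*Step 2: an expanding cone.* By the canonical form of a regular pencil [8, Ch. XII], real changes of basis in the domain and range give

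$$\mathcal L_1=\begin{pmatrix}I&0\\0&U_1\end{pmatrix},\qquad \mathcal L_0=\begin{pmatrix}U_0&0\\0&I\end{pmatrix},\qquad \rho(U_0)\le1,\quad \rho(U_1)<1.$$

The second block has positive dimension. Choose $\theta>1$ and norms with $\|U_0\|<\theta$ and $\|U_1\|<1/\theta$. Give $d=(d^c,d^u)$ the maximum norm, and let $\mathcal C$ be the open cone $\|d^u\|>\|d^c\|$.

Suppose $d\in\mathcal C$ and $\|\mathcal L_1d_+-\mathcal L_0d\|\le\epsilon(\|d\|+\|d_+\|)$. The second and first blocks give, respectively,

$$(1-\epsilon)\|d\|\le(\|U_1\|+\epsilon)\|d_+\|,\qquad \|d_+^c\|\le(\|U_0\|+\epsilon)\|d\|+\epsilon\|d_+\|.$$

For a sufficiently small fixed $\epsilon$, these imply

$$\|d_+\|\ge\theta\|d\|,\qquad d_+\in\mathcal C. \tag{3.4}$$

Let $\mathcal O$ be a bounded convex open neighborhood of $\hat\xi$ on which $\|D\Gamma_i-\mathcal L_i\|\le\epsilon$. Then (3.4) applies to differences of two solutions of (3.3) in $\mathcal O$, and also to solutions of its linearization along a run in $\mathcal O$.

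*Step 3: almost no run stays in $\mathcal O$.* Fix $k_0$. Let $\mathcal S$ be the Borel set of initial pairs whose runs exist and have $a_k\ne0$ and $\xi_k\in\mathcal O$ for all $k\ge k_0$. Suppose $\mathcal S$ has positive measure, and choose a density point $\pi\in\mathcal S$ at which Lemma 3.5 holds.

For $\pi'\in\mathcal S$, the differences $\xi_k(\pi')-\xi_k(\pi)$, $k\ge k_0$, are bounded. By (3.4), none lies in $\mathcal C$. At a density point every unit vector is a limit of vectors $(\pi'-\pi)/|\pi'-\pi|$ with $\pi'\to\pi$ in $\mathcal S$. Consequently

$$\operatorname{range}D\xi_k(\pi)\cap\mathcal C=\emptyset\qquad(k\ge k_0). \tag{3.5}$$

For $k\ge k_0$ we have $a_k\ne0$ and $B_k$ nonsingular, so $\xi$ is a local coordinate system at $\Theta^k(\pi)$. Choose a tangent vector at $\Theta^{k_0}(\pi)$ which lies in $\mathcal C$ in these coordinates. By (3.4), its image under $D\Theta^j$ also lies in $\mathcal C$. By Lemma 3.5, this image belongs to the range of $D\xi_{k_0+j}(\pi)$. This contradicts (3.5), so $\mathcal S$ is null.

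Finally, countably many of the neighborhoods $\mathcal O$ cover all possible limits $\hat\xi$. By Lemma 3.4, each run in the theorem eventually stays in one of them. A countable union over these neighborhoods and over $k_0$ completes the proof. $\blacksquare$

For a generic real spectrum we can now account for almost every convergent run.

**Theorem 3.7.** *Assume (H). Suppose the $n$ eigenvalues of $M$ are real, their moduli are distinct and different from $0$ and $1$, and $\Delta(\lambda)\ne1$ for each eigenvalue in $(-1,1)$. Then Broyden's method, or BFGS, converges to $x_*$ from a set of initial pairs of positive measure if and only if some eigenvalue is admissible for it. Almost every run that converges to $x_*$ does so with an admissible eigenvalue as its ratio, and each admissible eigenvalue occurs on an open set.*

**Proof:** We first dispose of runs that reach $x_*=0$ exactly. Take $B_0=I$ and $x_0=\delta u$ with $u\ne0$. For fixed $k$, the first $k$ steps are defined when $\delta\neq0$ is small, and $x_k/\delta\to M^ku\neq0$ as $\delta\to0$. Thus $x_k$ is not identically zero on the connected set $\mathcal D_k$, and its real zeros form a null set.

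Every other run converging to $x_*$ satisfies Lemmas 3.2 and 3.3. Hence $|x_k|^{1/k}\to|\lambda|$ for an eigenvalue with $0<|\lambda|<1$. By Lemma 3.4 and (2.6), the run has ratio $\lambda$. Theorems 3.6 and 2.3 now give the assertions. $\blacksquare$

Under these hypotheses BFGS has at most two rates of positive measure, whatever the dimension.

## 4. Scaled initial matrices.

The matrix $\hat B$ in Theorem 2.3 is built from the whole of $M$. Under a stronger spectral condition, a multiple of $B_*$ is an adequate initial matrix.

**Theorem 4.1.** *Assume (1.2), with $A$ and $B_*$ symmetric positive definite, and let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $B_*^{-1}A$. Let $\lambda$ be the largest positive or the most negative eigenvalue of $M$. Suppose $\lambda$ is simple and*

$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}<|\lambda|<1. \tag{4.1}$$

*Then, for every $\beta$ in some open interval with endpoint $1/(1-\lambda)$, BFGS converges with ratio $\lambda$ whenever $B_0$ is sufficiently near $\beta B_*$ and $x_0-x_*\neq0$ is sufficiently small and sufficiently near in angle to the eigenvector of $\lambda$.*

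**Proof:** In normalized coordinates take $\hat B=vv^T+\beta\Pi$, with $\beta>0$. Then $\det P$ is the product of the quadratics

$$P_j(z)=z(z-\nu_j)+(\beta-1)(z-1)(z-\lambda).$$

Both zeros of $P_j$ lie in $|z|<|\lambda|$ exactly when $P_j(\lambda)>0$, $P_j(-\lambda)>0$ and $P_j(0)<\beta\lambda^2$. These conditions read

$$\lambda(\lambda-\nu_j)>0,\qquad \lambda[(1+\lambda)(2\beta-1)-(1-\nu_j)]>0,\qquad \lambda[\beta(1-\lambda)-1]<0.$$

The first holds by the choice of $\lambda$. At $\beta=1/(1-\lambda)$, the second holds for all $j$ exactly when $\kappa<(1+|\lambda|)^2/(1-|\lambda|)^2$, which is (4.1). All three therefore hold for $\beta$ near $1/(1-\lambda)$ on one side. We may also require $\beta\ne1-\lambda$.

As $(a_0,t_0,B_0)\to(0,0,\beta I)$, the first step gives

$$x_1/a_0\to\Big(1-\frac{1-\lambda}{\beta}\Big)v\ne0,\qquad B_1\to\hat B.$$

Theorem 2.2 applies to the run starting at $(x_1,B_1)$. $\blacksquare$

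The left side of (4.1) is the optimal heavy-ball factor. It appears because $P_j/\beta$ is the characteristic polynomial of

$$u_{k+1}=u_k-\frac{1-\nu_j}{\beta}\,u_k+\lambda\Big(1-\frac1\beta\Big)(u_k-u_{k-1}).$$

To first order, BFGS performs the stationary iteration along $v$ and Polyak's iteration [14] in the other eigendirections. The momentum term is supplied by the secant equation.

## 5. Gauss-Newton secant methods.

To minimize $\frac12|r(x)|^2$, put $J=r'$ and $F=J^Tr$, and use the secant vectors

$$y_k=J(x_{k+1})^TJ(x_{k+1})s_k.$$

Then $B_*=J(x_*)^TJ(x_*)$, and $M$ is the derivative of the Gauss-Newton map at $x_*$. One might expect a secant method supplied only with this curvature information to fail wherever Gauss-Newton is unstable. The following example shows otherwise.

**Theorem 5.1.** *Let $L>1$, and for $x\in R^3$ let*

$$r(x)=\begin{pmatrix}x\\ 1-\frac12x^TDx\end{pmatrix},\qquad D=\operatorname{diag}\big(\tfrac12,\tfrac14,-L\big).$$

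*The origin is the unique global minimizer of $|r|^2$, and Gauss-Newton converges to it only from a null set. With the secant vectors above, Broyden's method and BFGS each converge to it from a nonempty open set of initial pairs. For each of these two methods, almost every run that converges to the origin has ratio $1/2$.*

**Proof:** We have $|r(x)|^2\ge1+|x|^2-x^TDx\ge1+\frac12|x|^2$, which identifies the minimizer. At the origin $B_*=I$, $A=I-D$ and $M=D$.

The Gauss-Newton map is real analytic on $R^3$ and has derivative $D$ at the origin. Its local stable manifold is two-dimensional. Its Jacobian determinant is nonzero almost everywhere, so all iterated preimages of that manifold are null.

The data are polynomial, so (H) holds, and $A$ is positive definite. From (1.3),

$$\Delta(\tfrac12)=\frac{27}{64}\cdot\frac{2L+1}{2L+2}\in(0,1),\qquad \Delta(\tfrac14)<0.$$

Thus $1/2$ is the only admissible eigenvalue for either method, and Theorem 3.7 applies. $\blacksquare$

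The same value of $\Delta(1/2)$ and Theorem 2.3 apply when $1/2<L<1$. The stationary iteration is then locally convergent, with a rate $L$ that may be arbitrarily near one, and both secant methods still have ratio $1/2$ on an open set.
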